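\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Convergence Rates of Observers for the Wave Equation\\ with One Point Sensor on a H\"older Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Dirichlet wave equation with bounded, measurable, uniformly elliptic coefficients on a bounded open set in $\R^d$, $d\ge2$. The only output is the velocity at one point, which moves in a cube containing the set and reads zero outside the set. For every $h<1/d$ we construct a periodic $h$-H\"older path along which the $L^2$ norm of the output is equivalent to the energy norm and a Luenberger observer converges exponentially at a prescribed rate. The path depends on the rate, the cube and the ellipticity bounds, but not otherwise on the set or the coefficients. For $1/d<h\le1$ and $\alpha=d-1/h$, we obtain the rate $t^{-s/\alpha}$, up to logarithms, for initial errors with $s>\alpha/2$ additional derivatives. When the boundary and the coefficients are smooth, no $h$-H\"older path and no estimator with polynomially bounded noise amplification improves this exponent.
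\end{abstract}

\noindent{\bf Keywords:} wave equation, observer, moving point sensor, exact observability, optimal decay rate.

\noindent{\bf MSC:} 93B53, 93B07, 93C20, 35L05, 93D23.

\section{Introduction}

This work concerns the speed at which the state of a vibrating structure can be recovered from one scalar measurement. Zuyev and Kalosha proposed a Luenberger observer for an infinite family of oscillators in~\cite{ZK23}. In~\cite{ZK24} they estimated its error by a negative power of time, assuming that the frequencies are uniformly separated and that the output coefficients decrease at most polynomially. More general sufficient conditions for such decay are given in~\cite{CPSST}.

A fixed sensor has two limitations. A constant bounded injection of finite rank never yields exponential convergence~\cite{Gibson}. Moreover, the frequencies of a wave equation in dimension $d\ge2$ are not separated, by Weyl's law, and one multiple eigenvalue already hides a mode from the sensor. We ask which rates become attainable when the sensor is still a single point but is allowed to move.

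Moving point controls were advocated by Lions~\cite{Lions} and are the subject of the monograph~\cite{Khap17}. Exact controllability of a string from a moving point was proved by Castro~\cite{Castro}; related inequalities for beams and plates appear in~\cite{JK}. In higher dimensions the closest result is due to Khapalov~\cite{Khap95}. It uses the velocity and the full gradient along curves that are continuous on $[0,T)$, and gives exact controllability with $d+1$ controls from the dual of $L^\infty$. Moving observation regions of positive volume are treated in~\cite{LY,LLTT,HKT}. We know of no earlier path in dimension $d\ge2$ for which the $L^2$ norm of a scalar point output is equivalent to the energy norm.

We show that such paths exist, and that the attainable rate is governed by the H\"older exponent $h$ of the path. The paths lie in a cube containing the domain, and the sensor reads zero outside the domain.
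\begin{itemize}
\item If $h<1/d$, one point can reproduce the measurement of the kinetic energy of the whole structure, with an error that is an arbitrarily small fraction of the total energy. One path does this for all open sets and all measurable elliptic coefficients, under a normalization of size and wave speed. Exact observability, exact controllability and exponential convergence at any prescribed rate follow.
\item If $1/d<h\le1$ and $\alpha=d-1/h$, initial errors with $s>\alpha/2$ additional derivatives can be made to decay like $t^{-s/\alpha}$, up to logarithms. For smooth boundaries and coefficients this exponent is optimal among estimators that amplify noise at most polynomially, and exact observability fails even with a finite loss of derivatives.
\end{itemize}
The paths in the first case fill space and have infinite length. The second case includes sensors with an arbitrarily small speed limit. For $h=1/d$ we show that our main inequality is false, but we do not decide whether exact observability is possible.

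The paths are random series. That irregular paths have a smoothing effect is well known~\cite{GH,CG}, and our scale-by-scale use of concentration inequalities is in the spirit of~\cite{SS}. The treatment of finitely many modes follows ideas from random sampling~\cite{CDL,KU}. The main new step, Proposition~\ref{prp:step}, controls all frequencies at once and uses only the finite speed of propagation and time reversal.

Section~\ref{sec:main} states the problem and the results. Section~\ref{sec:path} constructs the paths and estimates the output along them. The theorems are proved in Section~\ref{sec:proof} and applied to a square membrane in Section~\ref{sec:ex}. Two auxiliary lemmas are proved in the Appendix.

\section{Problem statement and main results}\label{sec:main}

Let $d\ge2$, and consider the system
\begin{equation}\label{eq:wave}
w_{tt}=\dv(a\nabla w)\ \text{ in }\Omega,\qquad w|_{\partial\Omega}=0,\qquad y(t)=w_t(t,X(t)),
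\end{equation}
where $w$ is extended by zero outside $\Omega$ and $X$ is the path of the sensor. A known external force would cancel from the observation error, so we omit it. We assume throughout that:
\begin{itemize}
\item[(A1)] $\Omega$ is a nonempty open subset of $[-\frac14,\frac14]^d$.
\item[(A2)] $a$ is a measurable real symmetric matrix function with $a_0 I\le a\le I$ for some $a_0>0$.
\end{itemize}
Any bounded open set and any bounded uniformly elliptic symmetric $a$ satisfy these conditions in suitable units of length and time.

Let $\omega_k^2$ and $\phi_k$ be the eigenvalues and real orthonormal eigenfunctions of the Dirichlet operator $D^2=-\dv(a\nabla\,\cdot\,)$, with $D>0$. Then $\omega_1\ge\sqrt{a_0}$. We take $\phi_k$ continuous in $\Omega$ and zero elsewhere. The heat kernel is bounded by a multiple of $t^{-d/2}$ \cite[Chapter~2]{Davies}, whence
\begin{equation}\label{eq:sup}
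\sum_{\omega_k\le\kappa}\phi_k(x)^2\le M(d,a_0)\,\kappa^d,\qquad x\in\R^d,\ \kappa>0 .
\end{equation}
The state $z=(\xi,\eta)=(Dw,w_t)$ lies in the complex space $H=L^2(\Omega)\times L^2(\Omega)$, and \eqref{eq:wave} becomes
\[
\dot z=Az,\quad z(0)=z_0,\quad y=C(t)z,\qquad A(\xi,\eta)=(D\eta,-D\xi),\quad C(t)(\xi,\eta)=\eta(X(t)).
\]
We write $\|z\|_s=\|\,|A|^sz\|$ and denote by $\Pi_\kappa$ the orthogonal projection onto the modes with $\omega_k\le\kappa$. Elements of the spaces $\Pi_\kappa H$ are called \emph{modal sums}. The output is first defined for modal sums. It is extended by continuity, as an element of $L^2_{\rm loc}$, to the spaces in which we prove bounds for it.

The Luenberger observer and its error $e=z-\tilde z$ obey
\begin{equation}\label{eq:obs}
\dot{\tilde z}=A\tilde z+F(t)\bigl(y-C(t)\tilde z\bigr),\qquad \dot e=Ae-F(t)C(t)e .
\end{equation}
We use gains $F(t)=KC(t)^*$, where $C(t)^*=(0,\delta_{X(t)})$ and $K$ is a bounded function of $A$. With $K\Pi_\kappa$ in place of $K$, the high modes evolve freely, and the low modes solve an ordinary differential equation forced by the output of the high ones. For $K$ itself, a \emph{solution} means the locally uniform limit in $H$ of these solutions as $\kappa\to\infty$.

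The central result compares one point with the whole domain.

\begin{theorem}\label{th:main}
Let $0<h<1/d$. There is $\theta=\theta(d,h)\in(0,1)$ such that, for every $\varepsilon\in(0,1]$, some $1$-periodic $h$-H\"older path $X:\R\to[-1,1]^d$ has the following property. For all $\Omega$ and $a$ satisfying (A1) and (A2), all modal sums $z_0$, and all intervals $I$ with $|I|\le1$,
\begin{equation}\label{eq:main}
\left|\int_I|w_t(t,X(t))|^2\,dt-\int_I\int_\Omega|w_t(t,x)|^2\,dx\,dt\right|\le\varepsilon\,|I|^\theta\,\|z_0\|^2 .
\end{equation}
The output and the estimate therefore extend to all $z_0\in H$.
\end{theorem}

\begin{corollary}\label{crl:exact}
Let $0<T\le1$, and let $X$ be as in Theorem~\ref{th:main} with $\varepsilon$ small in terms of $T$ and $a_0$. Then there is $c>0$ such that
\begin{equation}\label{eq:exact}
c\,\|z_0\|^2\le\int_0^T|y(t)|^2\,dt\le2\|z_0\|^2,\qquad z_0\in H .
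\end{equation}
The equation $w_{tt}=\dv(a\nabla w)+u(t)\delta_{X(t)}$ is well posed and exactly controllable in $H^1_0(\Omega)\times L^2(\Omega)$ in time $T$, with one scalar control $u\in L^2(0,T)$.
\end{corollary}

\begin{theorem}\label{th:exp}
Let $\mu>0$ and $\gamma=\mu+1$. Let $X$ be as in Theorem~\ref{th:main} with $\varepsilon$ small in terms of $d,h,a_0,\mu$. For the gain
\[
F(t)=(2\gamma+\gamma^2A^{-1})\,C(t)^*,
\]
the error equation has a solution for every $e(0)\in H$, and
\[
\|e(t)\|\le M e^{-\mu t}\|e(0)\|,\qquad t\ge0,
\]
with $M=M(d,h,a_0,\mu)$. For the collocated gain $F(t)=C(t)^*$ and small $\varepsilon$, the same conclusion holds with some $\mu>0$.
\end{theorem}

The last assertion says that one moving point damper stabilizes the wave equation exponentially. We turn to smoother paths, that is, paths with
\begin{equation}\label{eq:holder}
|X(t)-X(t')|\le V|t-t'|^h,\qquad t,t'\ge0 .
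\end{equation}

\begin{theorem}\label{th:poly}
Let $1/d<h\le1$, $\alpha=d-1/h$, $s>\alpha/2$ and $V>0$. Given $\Omega$ and $a$, there are a path in $[-1,1]^d$ satisfying \eqref{eq:holder} and step functions $\gamma(t),\kappa(t)>0$ with the following property. If the observer with gain $F(t)=\gamma(t)\Pi_{\kappa(t)}C(t)^*$ receives the signal $y+\nu$, then
\begin{equation}\label{eq:poly}
\|e(t)\|\le M\left(\frac{\log^4(t+2)}{t+1}\right)^{s/\alpha}\|e(0)\|_s+M\|\nu\|_{L^\infty(0,t)},\qquad t\ge0,
\end{equation}
where $M$ is independent of $t$, $e(0)$ and $\nu$.
\end{theorem}

\begin{theorem}\label{th:lower}
Suppose that $\partial\Omega$ is $C^\infty$, that $a\in C^\infty(\overline\Omega)$, and that $X$ satisfies \eqref{eq:holder}.
\begin{enumerate}
\item[(i)] Let $1/d<h\le1$ and $\alpha=d-1/h$. No inequality $\|z_0\|_{-m}\le M\|y\|_{L^2(0,T)}$ with finite $m,M,T$ holds for all modal sums. Further, let the maps $\mathcal E_t:L^\infty(0,t)\to H$, linear or not, satisfy
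\begin{equation}\label{eq:noise}
\|\mathcal E_t(f)-\mathcal E_t(0)\|\le N(1+t)^N\|f\|_{L^\infty(0,t)}
\end{equation}
for some $N$. If $s>0$ and $\beta>s/\alpha$, then for every large $t$ there is a modal sum with $\|z_0\|_s\le1$ and $\|z(t)-\mathcal E_t(y)\|\ge t^{-\beta}$.
\item[(ii)] If $h=1/d$ and $X$ enters $\Omega$, then \eqref{eq:main} fails for every choice of $\varepsilon,\theta>0$.
\end{enumerate}
\end{theorem}

The observer of Theorem~\ref{th:poly}, started at zero, satisfies \eqref{eq:noise}: apply \eqref{eq:poly} with $z=0$. Thus the upper and lower bounds concern the same class of estimators.

\begin{remark}\label{rm:convex}
For convex $\Omega$ the paths can be kept in $\overline\Omega$. Composing $X$ with the nearest-point projection onto $\overline\Omega$ preserves the H\"older bound and does not change the output.
\end{remark}

\section{Analysis of the output along a random path}\label{sec:path}

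In Sections~\ref{sec:constr}--\ref{sec:step}, the constants implied by $\lesssim$ depend only on $d$ and $h$. We use Bernstein's inequality in the following form \cite[Theorem~1.4]{Tropp}. Let $Y_i$ be finitely many independent, centred, Hermitian $N\times N$ matrices with $\|Y_i\|\le R$ and $\|\sum\E Y_i^2\|\le v$. Then
\begin{equation}\label{eq:bern}
\mathbb P\Bigl(\bigl\|\textstyle\sum Y_i\bigr\|>2\sqrt{uv}+2uR\Bigr)\le2Ne^{-u},\qquad u>0 .
\end{equation}

\subsection{Construction of the path}\label{sec:constr}

Choose independent uniform points $\vartheta_i$, $i\in\mathbb Z$, on the torus $(\R/2\mathbb Z)^d$. During the time interval $[i,i+1]$, move from $\vartheta_i$ to $\vartheta_{i+1}$ at constant speed along the shortest segment. Apply the map $\vartheta\mapsto\dist(\vartheta,2\mathbb Z)-\frac12$ to each coordinate, and call the resulting process $\zeta$. It is $\sqrt d$-Lipschitz. By translation invariance on the torus, $\zeta(t)$ is uniform on $Q=[-\frac12,\frac12]^d$ for each $t$. The restrictions of $\zeta$ to the intervals $[i,i+1]$ with even $i$ are independent, and so are those with odd $i$.

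If the points $\vartheta_i$ are indexed modulo an even integer, we obtain a periodic process with the same properties within one period.

Take independent processes $\zeta_n$ of this kind and numbers $\tau_n>0$, and put
\[
r_n=3^{-n},\qquad X_n(t)=\sum_{0\le m<n}r_m\zeta_m(t/\tau_m),\qquad X=\lim_{n\to\infty}X_n .
\]
Then $|X(t)-X(t')|\le\sqrt d\sum_n r_n\min(1,|t-t'|/\tau_n)$. Summation gives
\begin{equation}\label{eq:Xholder}
|X(t)-X(t')|\lesssim\bigl(|t-t'|/\tau\bigr)^h
\end{equation}
if $h<1$ and $\tau_n\ge\tau r_n^{1/h}$, and also if $h=1$ and $\tau_n\ge\tau(n+1)^2r_n$.

Let $\psi$ be the density of $X(t)$; it does not depend on $t$. Since $\psi=\one_Q*3^d\psi(3\,\cdot)$, it is Lipschitz and $0\le\psi\le1$. It vanishes outside $[-\frac34,\frac34]^d$ and equals $1$ on $[-\frac14,\frac14]^d$. The conditional density of $X(t)$ given $\mathcal F_n=\sigma(\zeta_m:m<n)$ is
\[
p_n(t,x)=r_n^{-d}\,\psi\bigl((x-X_n(t))/r_n\bigr).
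\]
Consequently,
\begin{equation}\label{eq:mart}
p_0=1\text{ on }\Omega,\qquad \E(p_{n+1}\mid\mathcal F_n)=p_n,\qquad p_n(t,x)=0\ \text{ if }|x-X(t)|>2\sqrt d\,r_n .
\end{equation}

\subsection{Local energy of waves}

For a set $E\subset\R^d$, let $E^\sigma=\{x:\dist(x,E)\le\sigma\}$.

\begin{definition}
A \emph{wave group} is a strongly continuous unitary group $S(t)$ on a space $L^2(\R^d;\mathbb C^k)$, together with an orthogonal projection $P$ of $\mathbb C^k$, such that
\begin{itemize}
\item[(W1)] $\one_ES(t)=\one_ES(t)\one_{E^{|t|}}$ for all Borel sets $E$ and all $t$;
\item[(W2)] $\Gamma S(t)=S(-t)\Gamma$, where $\Gamma=2P-1$.
\end{itemize}
\end{definition}

This class contains the identity group. It is preserved by translations of $\R^d$ and by replacing $P$ with $1-P$. For an orbit $Z(t)=S(t)Z(0)$, condition (W1) gives
\begin{equation}\label{eq:speed}
\int_E|Z(t)|^2\le\int_{E^{|t-t'|}}|Z(t')|^2 .
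\end{equation}

\begin{lemma}\label{le:group}
There is a wave group such that, for every finite energy solution of \eqref{eq:wave}, the function $Z=(w_t,a^{1/2}\nabla w)$ is an orbit, with $|PZ|=|w_t|$ and $\|Z\|=\|z_0\|$.
\end{lemma}

The standard proof is recalled in the Appendix. The next lemma says that, over a short time, the kinetic energy in a ball hardly correlates with any function whose Fourier transform is small.

\begin{lemma}\label{le:freeze}
Let $Z$ be an orbit of a wave group, $B$ a ball, $J$ a compact interval with $|J|\le\sigma$, and $b\in L^1(J)$. Put $\|\hat b\|_\infty=\sup_{\lambda\in\R}|\int_Je^{i\lambda t}b(t)\,dt|$. Then
\begin{equation}\label{eq:freeze}
\left|\int_Jb(t)\int_B|PZ(t)|^2\,dx\,dt\right|\le\|\hat b\|_\infty\min_{t\in J}\int_B|Z(t)|^2\,dx+\int_J|b(t)|\int_{(\partial B)^{3\sigma}}|Z(t)|^2\,dx\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Shift time so that the minimum is attained at $t=0$. Put $Y=\one_BZ(0)$ and $\Sigma=(\partial B)^\sigma$. By (W1), for $t\in J$ the function $S(t)Y$ equals $Z(t)$ on $B\setminus\Sigma$ and vanishes outside $B\cup\Sigma$. Hence
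\[
\int_B|PZ(t)|^2-\|PS(t)Y\|^2=\int_{B\cap\Sigma}|PZ(t)|^2-\int_\Sigma|PS(t)Y|^2 .
\]
By \eqref{eq:speed}, each integral on the right is at most $\int_{(\partial B)^{2\sigma}}|Z(0)|^2\le\int_{(\partial B)^{3\sigma}}|Z(t)|^2$. This accounts for the last term of \eqref{eq:freeze}. By (W2),
\[
\|PS(t)Y\|^2=\tfrac12\|Y\|^2+\tfrac12\langle S(-2t)\Gamma Y,Y\rangle .
\]
By the spectral theorem, this function of $t$ is the Fourier transform of a complex measure of total variation at most $\|Y\|^2$. Its integral against $b$ has modulus at most $\|\hat b\|_\infty\|Y\|^2$.
\end{proof}

\subsection{Passage from one scale to the next}\label{sec:step}

Let $h<1/d$ and $0<\tau\le\frac14$. Choose $\tau_n$ so that $1/\tau_n$ is an even integer and
\begin{equation}\label{eq:taun}
\tau r_n^{1/h}\le\tau_n\le2\tau r_n^{1/h};\qquad\text{then}\quad r_n^{-d}\le r_n^{-1/h}\le\tau_n^{-1}.
\end{equation}
Let $\zeta_n$ have period $1/\tau_n$, so that $X$ has period $1$. Write $g_n=p_{n+1}-p_n$ and $L_n=\log(1/\tau_n)$.

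\begin{lemma}\label{le:random}
There is $M_0=M_0(d,h)$ such that, with positive probability,
\begin{equation}\label{eq:random}
\left|\int_Je^{i\lambda t}g_n(t,x)\,dt\right|\le\rho\int_Jp_n(t,x)\,dt+M_0\,\rho^{-1}L_n\tau_nr_n^{-d}
\end{equation}
for all $n\ge0$, all intervals $J\subset[0,1]$, and all $x\in\R^d$, $\lambda\in\R$, $\rho\in(0,1]$.
\end{lemma}

The proof is in the Appendix. We fix a realization satisfying \eqref{eq:random}. This choice makes no reference to $\Omega$ or $a$.

For a bounded Borel function $f\ge0$ on $[0,1]\times\R^d$, define
\[
[f]=\sup\int_0^1\!\!\int_{\R^d}f(t,x)\,|Z(t,x)|^2\,dx\,dt,
\]
where the supremum is over all orbits of norm one of all wave groups. This functional is monotone and subadditive, and $[f]\le\sup f$. Since the class of wave groups is translation invariant, convolution in $x$ satisfies
\begin{equation}\label{eq:conv}
[f*k]\le\|k\|_{L^1}[f],\qquad k\ge0 .
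\end{equation}
Let $N_n^\Lambda$ be the indicator function of the set $\{(t,x):|x-X(t)|\le\Lambda r_n\}$. By \eqref{eq:mart}, it is at most the convolution of $p_n$ with the indicator of the centred ball of radius $(\Lambda+2\sqrt d)r_n$. Therefore
\begin{equation}\label{eq:fat}
[N_n^\Lambda]\lesssim(\Lambda r_n)^d\,[p_n],\qquad\Lambda\ge1 .
\end{equation}

\begin{proposition}\label{prp:step}
Let $\beta_0=(1-h)(1-hd)/7$. For every orbit $Z$ of norm one of a wave group, every interval $I\subset[0,1]$ and every $n\ge0$,
\begin{equation}\label{eq:step}
\left|\int_I\int_{\R^d}g_n\,|PZ|^2\,dx\,dt\right|\lesssim\tau_n^{\beta_0}\max_{m\le n}\,[p_m].
\end{equation}
\end{proposition}

\begin{proof}
We insert two scales between $r_n$ and $\tau_n$:
\[
q=(\tau_n/r_n)^{1/3},\qquad \ell=qr_n,\qquad\sigma=q^2r_n,\qquad\tau_n=q^3r_n .
\]
By \eqref{eq:taun}, $q\le\tau_n^{(1-h)/3}\le1$. Below, $\Lambda$ is a sufficiently large constant depending on $d$ and $h$.

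\emph{Averaging over balls.} Let $\chi$ be the uniform probability density on $B(0,\ell)$. Since $\psi$ is bounded and Lipschitz,
\[
|g_n|\lesssim r_n^{-d}N_n^\Lambda,\qquad|g_n-g_n*\chi|\lesssim q\,r_n^{-d}N_n^\Lambda .
\]
By \eqref{eq:fat}, replacing $g_n$ with $g_n*\chi$ in \eqref{eq:step} costs $O(q[p_n])$. Divide $[0,1]$ into equal intervals $J$ with $\sigma/2\le|J|\le\sigma$. It remains to estimate
\[
\sum_J\frac1{|B(0,\ell)|}\int_{\R^d}\left|\int_Jb_{J,x}(t)\int_{B(x,\ell)}|PZ(t)|^2\;dt\right|dx,\qquad b_{J,x}(t)=\one_{I\cap J}(t)\,g_n(t,x).
\]
We apply Lemma~\ref{le:freeze} for each $J$ and $x$.

\emph{Boundary terms.} The last terms in \eqref{eq:freeze} contribute at most $[\,|g_n|*k\,]$, where $k$ is the indicator of $(\partial B(0,\ell))^{3\sigma}$ divided by $|B(0,\ell)|$. Since $\|k\|_{L^1}\lesssim\sigma/\ell=q$, this is $O(q[p_n])$ by \eqref{eq:conv} and \eqref{eq:fat}.

\emph{Main terms.} Let $m\ge0$ be the least index with $\tau r_m^{1/h}\le\sigma$. Then $m\le n$, and
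\begin{equation}\label{eq:rm}
(r_m/r_n)^{1/h}\le2\sigma/\tau_n=2/q .
\end{equation}
The diameter of $X(J)$ is $O(r_m)$. For $m=0$ this holds because $X$ is bounded. For $m\ge1$ it follows from \eqref{eq:Xholder} and $\sigma<\tau r_{m-1}^{1/h}$. Thus either $b_{J,x}=0$, or $N_m^\Lambda(t,x)=1$ for all $t\in J$. In both cases \eqref{eq:random} gives
\[
\|\hat b_{J,x}\|_\infty\le\int_Jf(t,x)\,dt,\qquad f=\rho\,p_n+2M_0\,\rho^{-1}L_n\frac{\tau_n}{\sigma}\,r_n^{-d}N_m^\Lambda .
\]
Because of the minimum in \eqref{eq:freeze}, the main terms contribute at most $[f*\chi]\le[f]$. By \eqref{eq:fat} and \eqref{eq:rm},
\[
[f]\lesssim\rho\,[p_n]+\rho^{-1}L_n\,q\,(r_m/r_n)^d\,[p_m]\lesssim\rho\,[p_n]+\rho^{-1}L_n\,q^{1-hd}\,[p_m].
\]
Take $\rho=q^{(1-hd)/2}$. The three contributions together are $O(L_n\rho\max_{m\le n}[p_m])$, and $L_n\rho\le L_n\tau_n^{7\beta_0/6}\lesssim\tau_n^{\beta_0}$.
\end{proof}

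\subsection{Observation of finitely many modes}\label{sec:sampling}

For a mode of frequency $\omega$ we have $\eta(t)=\eta(0)\cos\omega t-\xi(0)\sin\omega t$. Hence the quadratic form $z_0\mapsto\int_I\int_\Omega|w_t|^2$ has the eigenvalues
\begin{equation}\label{eq:equi}
\tfrac12\bigl(|I|\pm\omega_k^{-1}\sin(\omega_k|I|)\bigr),\qquad k\ge1 .
\end{equation}
Now let $1/d<h\le1$ and $\alpha=d-1/h$. We use the nonperiodic processes with $\tau_n=\tau(n+1)^2r_n^{1/h}$. We fix $\tau$ so large that \eqref{eq:Xholder} implies \eqref{eq:holder}. Constants may now also depend on $\tau$ and $a_0$.

\begin{lemma}\label{le:sampling}
There is $M_1$ with the following property. Let $j\ge1$, and let $I$ be a fixed bounded interval with $|I|\ge T_j:=M_1j^32^{\alpha j}$. With probability at least $1-2^{-j}$,
\begin{equation}\label{eq:sampling}
\tfrac14|I|\,\|z_0\|^2\le\int_I|y(t)|^2\,dt\le|I|\,\|z_0\|^2\qquad\text{for all }z_0\in\Pi_{2^j}H .
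\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:sup}, the space $\Pi_{2^j}H$ has dimension $O(2^{jd})$. Let $G$ and $G_n$ be the matrices of the forms $\int_I|y|^2$ and $\int_I\int p_n|w_t|^2$ on this space. The random matrix $G$ is bounded and $G_n=\E(G\mid\mathcal F_n)$, so $G_n\to G$ almost surely. By \eqref{eq:equi}, $\|G_0-|I|/2\|\le1/(2\omega_1)$.

Condition on $\mathcal F_n$, and write $G_{n+1}=\sum Y_i$, where $Y_i$ comes from the time interval $I\cap[i\tau_n,(i+1)\tau_n]$. The bound $p_{n+1}\le r_{n+1}^{-d}$ and \eqref{eq:sup} give
\[
0\le Y_i\le R_n:=\tau_n\min\bigl(r_{n+1}^{-d},\,M(d,a_0)2^{jd}\bigr),\qquad\sum\E(Y_i-\E Y_i)^2\le R_nG_n .
\]
Apply \eqref{eq:bern} separately to the even and the odd terms, with $u$ a large multiple of $j+n$. Outside an event of probability $2^{-j-n-1}$,
\[
\|G_{n+1}-G_n\|\le\sqrt{b_n\|G_n\|}+b_n,\qquad b_n\lesssim(j+n)R_n .
\]
We have $b_n\lesssim j^33^{n\alpha}$ if $3^n\le2^j$, and $b_n\lesssim n^32^{jd}3^{-n/h}$ otherwise. Hence $B:=\sum_n\sqrt{b_n}\lesssim(j^32^{\alpha j})^{1/2}$. Choose $M_1$ so large that $1/(2\omega_1)+B\sqrt{|I|}+B^2\le|I|/4$. Outside the exceptional events, induction gives $\|G_n-|I|/2\|\le|I|/4$ for all $n$, and we let $n\to\infty$.
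\end{proof}

\section{Proof of the main results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take the path of Section~\ref{sec:step}. It is $h$-H\"older by \eqref{eq:Xholder}. Adding the estimates \eqref{eq:step} for $P$ and $1-P$, we find
\[
[p_{n+1}]\le\bigl(1+O(\tau_n^{\beta_0})\bigr)\max_{m\le n}\,[p_m].
\]
Since $[p_0]\le1$ and $\sum\tau_n^{\beta_0}\lesssim\tau^{\beta_0}$, it follows that $[p_n]\le2$ for all $n$ when $\tau$ is small.

The left side of \eqref{eq:step} is therefore $O(\tau_n^{\beta_0})$. It is also $O(|I|/\tau_n)$, because $|g_n|\lesssim r_n^{-d}\le1/\tau_n$. Put $\theta=\beta_0/3$. The geometric mean of the two bounds with weights $1-\theta$ and $\theta$ is at most $\tau_n^\theta|I|^\theta$. We sum over $n$ and use Lemma~\ref{le:group} and $p_0=1$ on $\Omega$. For $I\subset[0,1]$ this gives
\begin{equation}\label{eq:pn}
\left|\int_I\int p_n|w_t|^2-\int_I\int_\Omega|w_t|^2\right|\lesssim\tau^\theta|I|^\theta\|z_0\|^2 .
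\end{equation}

It remains to pass to the limit. For bounded Borel $b$ and $\varphi\in C_c(\R^d)$, \eqref{eq:mart} shows that
\begin{equation}\label{eq:limit}
\int_I\int p_n(t,x)\,b(t)\varphi(x)\,dx\,dt\longrightarrow\int_Ib(t)\varphi(X(t))\,dt .
\end{equation}
Testing $[p_n]\le2$ on the identity group gives $\int_0^1p_n(t,x)\,dt\le2$. Hence the image of Lebesgue measure on $[0,1]$ under $X$ has a density bounded by $2$. Both sides of \eqref{eq:limit} are thus bounded by $2\|b\|_\infty\|\varphi\|_{L^1}$, and \eqref{eq:limit} extends to all integrable Borel functions $\varphi$.

For a modal sum, $|w_t|^2$ is a finite sum of such products $b\varphi$. So we may let $n\to\infty$ in \eqref{eq:pn}. An arbitrary interval of length at most one meets at most two periods, and $\|z(t)\|$ is constant. Taking $\tau$ small gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:exact}]
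The number $c=\frac14\inf_{\omega\ge\sqrt{a_0}}(T-|\sin\omega T|/\omega)$ is positive. If $\varepsilon\le c$, then \eqref{eq:main} and \eqref{eq:equi} give \eqref{eq:exact}. Thus the map $\Psi:z_0\mapsto y$ from $H$ to $L^2(0,T)$ is bounded and bounded below, and $\Psi^*$ is surjective. Solving the controlled equation mode by mode gives $z(t)=e^{tA}(z_0+\Psi^*\one_{[0,t]}u)$. This function is continuous in $H$, and $z(T)$ can be prescribed arbitrarily.
\end{proof}

The next two proofs use the dyadic decomposition of a triangle, as in~\cite{CK}. Let $\Psi:H\to L^2(I)$ be bounded, with scalar or Hilbert space values, and put $G(J)=\Psi^*\one_J\Psi$. Let $\mathcal D_n$ be the partition of $I$ into $2^n$ equal intervals, and let $J^-$ and $J^+$ be the left and right halves of $J$. For a bounded operator $K$, set
\begin{equation}\label{eq:whitney}
W_n(K)=\sum_{J\in\mathcal D_n}\one_{J^+}\Psi K\Psi^*\one_{J^-};\qquad\text{then}\quad\|W_n(K)\|\le\|K\|\max_{J\in\mathcal D_n}\|G(J)\|,
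\end{equation}
because the summands act in mutually orthogonal subspaces. The squares $J^+\times J^-$ tile the triangle $\{(t,t')\in I^2:t'<t\}$. Hence, if $\Psi K\Psi^*$ has a bounded integral kernel, $W(K)=\sum_{n\ge0}W_n(K)$ is the Volterra operator with the same kernel.

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Let $K=2\gamma+\gamma^2A^{-1}$ or $K=1$. Take $I=[0,1]$ and $\Psi z_0=y$. By \eqref{eq:main}, $\|G(J)\|\le2|J|^\theta$. Thus $\|W_n(K)\|\le2\|K\|2^{-n\theta}$, and the series $W(K)$ converges in norm. Write $W^{(n)}=\sum_{m<n}W_m(K)$ for $n\le\infty$.

\emph{Existence of solutions.} Choose $n_0$, depending on $\theta$ and $\|K\|$, with $2\|K\|\sum_{m\ge n_0}2^{-m\theta}\le\frac12$. For $n_0\le n\le\infty$, the operator $R=1+W^{(n)}-W^{(n_0)}$ is block diagonal with respect to $\mathcal D_{n_0}$, and $\|R^{-1}\|\le2$. The operator $R^{-1}W^{(n_0)}$ is strictly block triangular, so its $2^{n_0}$-th power vanishes. Hence $1+W^{(n)}$ has an inverse bounded in terms of $\theta$ and $\|K\|$. The same bound holds with $K\Pi_\kappa$ in place of $K$.

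For the truncated gain, variation of constants shows that the error and its output $g=Ce$ are determined on $[0,1]$ by
\[
e(t)=e^{tA}\bigl(e(0)-K\Pi_\kappa\Psi^*\one_{[0,t]}g\bigr),\qquad\bigl(1+W(K\Pi_\kappa)\bigr)g=\Psi e(0).
\]
As $\kappa\to\infty$, each $W_n(K\Pi_\kappa)$ tends strongly to $W_n(K)$. The uniform bounds above then give strong convergence of the sums and of the inverses. Since $\{\Psi^*\one_{[0,t]}g:0\le t\le1\}$ is compact for fixed $g$, the errors converge uniformly on $[0,1]$. By periodicity they converge on every bounded interval. The limit satisfies $\sup_{[0,1]}\|e\|\le M(\theta,\|K\|)\|e(0)\|$ and $e(k)=\Phi^ke(0)$ for $k\in\mathbb N$, where
\[
\Phi=e^A\bigl(1-K\Psi^*(1+W(K))^{-1}\Psi\bigr).
\]

\emph{Comparison with a distributed sensor.} Replace $W(K)$ by $W^{(n)}$ in this formula, and call the result $\Phi_n$. For $n\ge n_0$ we have $\|\Phi-\Phi_n\|\le M(\theta,\|K\|)2^{-n\theta}$. Solving the block triangular system over the consecutive intervals $J_1,\dots,J_{2^n}$ of $\mathcal D_n$ gives
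\[
\Phi_n=e^A\bigl(1-KG(J_{2^n})\bigr)\cdots\bigl(1-KG(J_1)\bigr).
\]
The same argument applies to the bounded output $\bar C(\xi,\eta)=\eta\in L^2(\Omega)$. Its period map is $\bar\Phi=e^{\bar A}$, where $\bar A=A-K\bar C^*\bar C$. Estimate \eqref{eq:main} gives $\|G(J)-\bar G(J)\|\le\varepsilon$. By choosing first $n$ large and then $\varepsilon$ small, we make $\|\Phi-\bar\Phi\|$ as small as we wish.

\emph{Decay.} Let $K=2\gamma+\gamma^2A^{-1}$. On a mode of frequency $\omega$,
\[
\bar A+\gamma=\begin{pmatrix}\gamma&\omega+\gamma^2/\omega\\-\omega&-\gamma\end{pmatrix},\qquad(\bar A+\gamma)^2=-\omega^2 .
\]
Thus $e^{t(\bar A+\gamma)}=\cos\omega t+\omega^{-1}(\bar A+\gamma)\sin\omega t$, and $\|e^{t\bar A}\|\le M_2e^{-\gamma t}$ with $M_2=M_2(\gamma,a_0)$. In the equivalent norm $\sup_{k\ge0}e^{\gamma k}\|\bar\Phi^kz\|$, the operator $\Phi$ has norm at most $e^{-\gamma}+M_2\|\Phi-\bar\Phi\|$. For small $\varepsilon$ this is at most $e^{-\mu}$.

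For $K=1$, the operator $\bar A$ describes the exponentially stable equation $w_{tt}+w_t+D^2w=0$. The same renorming completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Let $L$ be an integer to be chosen below. Put $t_1=0$ and $t_{j+1}=t_j+LjT_j$, so that $t_{j+1}$ is comparable to $j^42^{\alpha j}$. On $[t_j,t_{j+1})$ set
\[
\kappa(t)=2^j,\qquad\gamma(t)=\gamma_j=1/(jT_j),
\]
and divide this interval into $Lj$ blocks of length $T_j$. By Lemma~\ref{le:sampling} and the Borel--Cantelli lemma, we can fix a path and an index $j_0$ such that, for all $j\ge j_0$, \eqref{eq:sampling} holds on each of these blocks and on $[0,t_{j+1}]$.

\emph{High modes.} Up to time $t_{j+1}$, the component $e^+=(1-\Pi_{2^j})e$ evolves freely, and $\|e^+\|\le2^{-js}\|e(0)\|_s$. Split it into dyadic frequency bands. Use \eqref{eq:sampling} for the bands of index $i\ge j_0$, and \eqref{eq:sup} for the finitely many others. Since $s>\alpha/2$,
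\begin{equation}\label{eq:alias}
\|Ce^+\|_{L^2(0,t_{j+1})}\lesssim\sum_{i>j}t_{i+1}^{1/2}\,2^{-is}\|e(0)\|_s\lesssim t_{j+1}^{1/2}\,2^{-js}\|e(0)\|_s .
\end{equation}
This also shows that the output is defined whenever $\|e(0)\|_s<\infty$.

\emph{Low modes.} On $[t_j,t_{j+1}]$, the component $e^-=\Pi_{2^j}e$ solves
\[
\dot e^-=Ae^--\gamma_j\Pi_{2^j}C^*(Ce^-+\tilde\nu),\qquad\tilde\nu=Ce^++\nu .
\]
Write $e^-=f+f_1$, where $f$ solves the homogeneous equation and $f_1(t_j)=0$. Then
\[
\tfrac d{dt}\|f\|^2=-2\gamma_j|Cf|^2,\qquad\tfrac d{dt}\|f_1\|^2\le\tfrac12\gamma_j|\tilde\nu|^2 .
\]
As $\gamma_jt_{j+1}\lesssim1$, estimate \eqref{eq:alias} gives $\|f_1(t)\|\lesssim2^{-js}\|e(0)\|_s+\|\nu\|_{L^\infty(0,t)}$.

Consider a block $I=[t_*,t_*+T_j]$ with $j\ge j_0$, and let $(\Psi z)(t)=C(t)e^{(t-t_*)A}\Pi_{2^j}z$. Then $(1+\gamma_jW(1))Cf=\Psi f(t_*)$ on $I$. By \eqref{eq:whitney}, \eqref{eq:sampling} and \eqref{eq:sup},
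\[
\|W(1)\|\lesssim T_j\sum_{n\ge0}\min(1,2^{jd-n})\lesssim jT_j=1/\gamma_j .
\]
The lower bound in \eqref{eq:sampling} now gives $\|Cf\|_{L^2(I)}^2\gtrsim T_j\|f(t_*)\|^2$. So each block multiplies $\|f\|^2$ by at most $1-c/j$, where $c>0$ depends only on $d$ and $a_0$. We choose $L$ with $e^{-cL/2}\le2^{-s-1}$. Then, for $j\ge j_0$,
\[
\|e(t_{j+1})\|\le2^{-s-1}\|e(t_j)\|+O\bigl(2^{-js}\|e(0)\|_s+\|\nu\|_{L^\infty(0,t_{j+1})}\bigr).
\]
For every $j\ge1$ and $t\in[t_j,t_{j+1}]$, the same bound holds with $t$ in place of $t_{j+1}$ and $1$ in place of $2^{-s-1}$. Iteration yields $\|e(t)\|\lesssim2^{-js}\|e(0)\|_s+\|\nu\|_{L^\infty(0,t)}$ on $[t_j,t_{j+1}]$. This is \eqref{eq:poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(i) Fix $\alpha'\in(0,\alpha)$ and $N'>0$. We claim that for all large $\kappa$ there is $z_*\in\Pi_\kappa H$ whose norm and output $y_*$ satisfy
\begin{equation}\label{eq:hidden}
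\|z_*\|=1,\qquad|y_*(t)|\le\kappa^{-N'}\quad\text{for }0\le t\le\kappa^{\alpha'} .
\end{equation}
Extend $w_t$ from $\overline\Omega$ to a smooth function $v$ on $\R\times\R^d$ by a fixed linear extension operator in $x$, bounded in every $C^k$ norm. For $z_0\in\Pi_\kappa H$, elliptic regularity gives $\|v\|_{C^k}\le M_k\kappa^{k+d}\|z_0\|$.

Choose $\delta>0$ with $\alpha'+(1+\delta)/h<d$, an integer $k$ with $\delta k>d+N'$, and $\rho=\kappa^{-1-\delta}$. Require all derivatives of $v$ of order less than $k$ to vanish at the points $(t,X(t))$ with $t\in\rho^{1/h}\mathbb Z\cap[0,\kappa^{\alpha'}]$. These are $O(\kappa^{\alpha'+(1+\delta)/h})=o(\kappa^d)$ linear conditions on $z_0$. By Weyl's law, $\dim\Pi_\kappa H\gtrsim\kappa^d$, so some unit vector $z_*$ satisfies them.

Every point $(t,X(t))$ with $0\le t\le\kappa^{\alpha'}$ is within $(1+V)\rho$ of a selected point. Taylor's formula gives $|y_*(t)|\le|v(t,X(t))|\lesssim\kappa^{d-\delta k}$, which proves \eqref{eq:hidden}.

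For $m\ge0$ we have $\|z_*\|_{-m}\ge\kappa^{-m}$, so the first assertion follows on taking $N'>m$. For the second, choose $\alpha'$ with $s/\alpha'<\beta$, then $N'>N\alpha'$, and put $\kappa=t^{1/\alpha'}$. The initial states $0$ and $\kappa^{-s}z_*$ both satisfy $\|z_0\|_s\le1$. By \eqref{eq:noise}, the sum of their estimation errors at time $t$ is at least
\[
\kappa^{-s}\bigl(1-N(1+t)^N\kappa^{-N'}\bigr)\ge2t^{-\beta}
\]
for large $t$.

(ii) Let $X(t_0)\in\Omega$, and let $\varphi\in C_c^\infty(\R^d)$ equal $1$ on the unit ball. For small $\rho$, take $w(t_0)=0$ and $w_t(t_0,x)=\varphi((x-X(t_0))/\rho)$. Then $\|z_0\|^2\lesssim\rho^d$. All norms $\|z_0\|_s$ are finite, so the modal series converges uniformly by \eqref{eq:sup}. Hence \eqref{eq:main}, if true, would apply to this solution.

By the finite speed of propagation, $w_t=1$ wherever $|x-X(t_0)|+|t-t_0|\le\rho$. Thus $y=1$ on $I=[t_0,t_0+c\rho^d]$ for some $c=c(V,d)>0$. Inequality \eqref{eq:main} would give $\rho^d\lesssim(\rho^d+\varepsilon\rho^{d\theta})\rho^d$, which is false as $\rho\to0$.
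\end{proof}

\section{An illustrative example}\label{sec:ex}

Consider the square membrane $\Omega=(-\frac14,\frac14)^2$ with $a=I$. Its frequencies $2\pi\sqrt{m^2+n^2}$, $m,n\ge1$, have unbounded multiplicities. Any finite set of fixed linear sensors therefore misses some standing wave, and no observer based on them converges for all states.

One moving point suffices, and by Remark~\ref{rm:convex} it need not leave $\overline\Omega$. Theorems~\ref{th:exp} and~\ref{th:poly} give the following bounds for suitable paths and gains.
\begin{center}
\begin{tabular}{lll}
\hline
Path & Initial error & Decay of $\|e(t)\|$\\
\hline
speed at most any given $V>0$ & in the domain of $A$ & $O(t^{-1}\log^4t)$\\
H\"older, $h=2/3$ & in the domain of $A$ & $O(t^{-2}\log^8t)$\\
H\"older, any $h<1/2$ & in $H$ & $O(e^{-\mu t})$, any given $\mu$\\
\hline
\end{tabular}
\end{center}
The same bounds hold for a circular membrane. There Theorem~\ref{th:lower} also applies, so the powers $t^{-1}$ and $t^{-2}$ are optimal among estimators satisfying \eqref{eq:noise}.

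\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{le:group}]
The operator $\mathcal G=a^{1/2}\nabla$ with domain $H_0^1(\Omega)$ is closed and densely defined. Hence $(v,q)\mapsto(-\mathcal G^*q,\mathcal Gv)$ is skew-adjoint on $L^2(\Omega;\mathbb C^{1+d})$. Let $S(t)$ be its unitary group, extended by the identity on functions supported outside $\Omega$, and let $P(v,q)=(v,0)$. The generator anticommutes with $\Gamma$, which gives (W2). The function $(w_t,\mathcal Gw)$ is an orbit with the stated properties.

Let $\varphi$ be real, bounded and Lipschitz. For orbits $Z=(v,q)$ in the domain of the generator,
\[
\frac d{dt}\int\varphi|Z|^2=-2\operatorname{Re}\langle q,\,v\,a^{1/2}\nabla\varphi\rangle_{L^2(\Omega)}\le\int|\nabla\varphi|\,|Z|^2 .
\]
Take $\varphi=e^{-\lambda\dist(\cdot,E)}$ with $\lambda>0$. Gronwall's inequality, time reversal and density give, for all orbits,
\[
\int_E|Z(t)|^2\le\int e^{\lambda(|t|-\dist(x,E))}|Z(0,x)|^2\,dx .
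\]
If $Z(0)$ vanishes on $E^{|t|}$, the right side tends to zero as $\lambda\to\infty$. This proves (W1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:random}]
Fix $n,J,x,\lambda$, condition on $\mathcal F_n$, and put $R=\tau_nr_{n+1}^{-d}\ge\tau_n$. Let $Y_k$ be the integral of $e^{i\lambda t}p_{n+1}(t,x)$ over $J\cap[k\tau_n,(k+1)\tau_n]$. By \eqref{eq:mart},
\[
|Y_k|\le R,\qquad\sum\E|Y_k|^2\le R\int_Jp_n\,dt,\qquad\sum(Y_k-\E Y_k)=\int_Je^{i\lambda t}g_n\,dt .
\]
Apply \eqref{eq:bern} with $N=1$ to the real and imaginary parts of the even and the odd terms. Outside an event of probability $8e^{-u}$, the last integral is $O((uR\int_Jp_n)^{1/2}+uR)$. Its modulus is then at most $\rho\int_Jp_n+O(uR/\rho)$ for all $\rho\in(0,1]$.

We now make this uniform. The functions $p_n$ and $p_{n+1}$ vanish for $x\notin[-1,1]^d$. The paths $X_n$ and $X_{n+1}$ have Lipschitz constants $O(1/\tau_n)$. So, by \eqref{eq:taun}, the suprema of $p_n,p_{n+1}$ and their Lipschitz constants in $(t,x)$ are $O(\tau_n^{-3})$. If $|\lambda|\ge\tau_n^{-4}$, integration by parts bounds the left side of \eqref{eq:random} by $O(\tau_n)=O(R)$.

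For $|\lambda|\le\tau_n^{-4}$, take a grid of mesh $\tau_n^4$ in $\lambda$, in $x\in[-1,1]^d$, and in the endpoints of $J$. Moving to a nearest grid point changes both integrals in \eqref{eq:random} by $O(\tau_n)$. The number of grid points is at most a fixed power of $1/\tau_n$. With $u$ a large multiple of $L_n$, the estimate holds on the whole grid outside an event of probability $\tau_n$. Finally, $\sum_n\tau_n\le2\tau\sum_n9^{-n}<1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Castro} C.~Castro, Exact controllability of the 1-d wave equation from a moving interior point, \emph{ESAIM Control Optim. Calc. Var.} \textbf{19} (2013), 301--316.

\bibitem{CG} R.~Catellier and M.~Gubinelli, Averaging along irregular curves and regularisation of ODEs, \emph{Stochastic Process. Appl.} \textbf{126} (2016), 2323--2366.

\bibitem{CPSST} R.~Chill, L.~Paunonen, D.~Seifert, R.~Stahn, and Y.~Tomilov, Nonuniform stability of damped contraction semigroups, \emph{Anal. PDE} \textbf{16} (2023), 1089--1132.

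\bibitem{CK} M.~Christ and A.~Kiselev, Maximal functions associated to filtrations, \emph{J. Funct. Anal.} \textbf{179} (2001), 409--425.

\bibitem{CDL} A.~Cohen, M.~A. Davenport, and D.~Leviatan, On the stability and accuracy of least squares approximations, \emph{Found. Comput. Math.} \textbf{13} (2013), 819--834.

\bibitem{Davies} E.~B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{GH} D.~Geman and J.~Horowitz, Occupation densities, \emph{Ann. Probab.} \textbf{8} (1980), 1--67.

\bibitem{Gibson} J.~S. Gibson, A note on stabilization of infinite dimensional linear oscillators by compact linear feedback, \emph{SIAM J. Control Optim.} \textbf{18} (1980), 311--316.

\bibitem{HKT} M.~V. de Hoop, A.~Kykk\"anen, and E.~Tr\'elat, Moving localized observations and Ces\`aro asymptotic observability for conservative PDEs, preprint (2026), arXiv:2605.11624.

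\bibitem{JK} P.~Jaming and V.~Komornik, Moving and oblique observations of beams and plates, \emph{Evol. Equ. Control Theory} \textbf{9} (2020), 447--468.

\bibitem{Khap95} A.~Y. Khapalov, Controllability of the wave equation with moving point control, \emph{Appl. Math. Optim.} \textbf{31} (1995), 155--175.

\bibitem{Khap17} A.~Y. Khapalov, \emph{Mobile Point Sensors and Actuators in the Controllability Theory of Partial Differential Equations}, Springer, 2017.

\bibitem{KU} D.~Krieg and M.~Ullrich, Function values are enough for $L_2$-approximation, \emph{Found. Comput. Math.} \textbf{21} (2021), 1141--1151.

\bibitem{LLTT} J.~Le Rousseau, G.~Lebeau, P.~Terpolilli, and E.~Tr\'elat, Geometric control condition for the wave equation with a time-dependent observation domain, \emph{Anal. PDE} \textbf{10} (2017), 983--1015.

\bibitem{Lions} J.-L. Lions, Pointwise control for distributed systems, in \emph{Control and Estimation in Distributed Parameter Systems} (H.~T. Banks, ed.), SIAM, 1992, pp.~1--39.

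\bibitem{LY} K.~Liu and J.~Yong, Rapid exact controllability of the wave equation by controls distributed on a time-variant subdomain, \emph{Chinese Ann. Math. Ser. B} \textbf{20} (1999), 65--76.

\bibitem{SS} P.~Shmerkin and V.~Suomala, Spatially independent martingales, intersections, and applications, \emph{Mem. Amer. Math. Soc.} \textbf{251} (2018), no.~1195.

\bibitem{Tropp} J.~A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} \textbf{12} (2012), 389--434.

\bibitem{ZK23} A.~Zuyev and J.~Kalosha, A dynamic observer for a class of infinite-dimensional vibrating flexible structures, in \emph{2023 European Control Conference (ECC)}, IEEE, 2023, pp.~200--205.

\bibitem{ZK24} A.~Zuyev and J.~Kalosha, Polynomial convergence of an observer for an infinite-dimensional oscillating system, preprint (2024), arXiv:2410.00989.

\end{thebibliography}
\end{document}
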